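# A Short Proof of Fast Stochastic Relaxation on a Finite State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Bilbro's theorem that the continuous time Metropolis–Hastings chain on a finite state space equilibrates rapidly when its candidate generator is close to its positive target distribution. The proof compares two sums term by term at a single maximum. If the relative error of the generator is everywhere at most $\overline\delta<1$, the largest relative error of the chain is shown to decay at rate at least $1-\overline\delta$. This contains the original rate $1-2\overline\delta$ for $\overline\delta<1/2$. The better rate also follows from known discrete time results, but the present proof does not pass through the discrete chain. The same argument shows that the rate is at most $1+\overline\delta$. Both rates are attained.

## 1 Introduction

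The accelerated convergence theorem of Bilbro [1, Theorem 4] will be derived from two identities and the first derivative test. The theorem concerns a finite Metropolis–Hastings chain [5], run in continuous time, with positive target $\pi$ and candidate distribution or *generator* $\gamma$. It assumes

$$\left|\frac{\gamma(y|x)}{\pi(y)}-1\right|\le\overline\delta\qquad\text{for all }x,y,\tag{1}$$

with $0<\overline\delta<1/2$. It concludes that, from any initial distribution, the largest relative deviation from $\pi$ decays faster than $e^{-(1-2\overline\delta)t}$. This is the quantitative result of [1] and is taken here as its main theorem. It will be proved under the lower half of Equation 1 alone, for all $\overline\delta<1$, with rate $1-\overline\delta$.

The original proof treats $\gamma$ as a perturbation of $\pi$. It separates a main term from a remainder and estimates the size of the remainder at the worst state, which costs the factor 2. It also differentiates the largest deviation, a function which can have corners when the worst state changes.

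Other approaches rest on Doeblin's minorization argument [2]. For generators independent of the current state, Mengersen and Tweedie [8] obtained a geometric bound in total variation from $\gamma\ge c\pi$, and Wang [10] proved its rate exact. Adaptive generators are treated in [7], and Forré [3] gives a direct proof of convergence, without a rate, on general spaces. The closest work is that of Holden [6], who showed that $\gamma\ge c\pi$ makes each discrete step contract the largest relative deviation by the factor $1-c$. Averaging that result over a Poisson number of steps is the simplest earlier route to Bilbro's theorem known to the author. It has five stages: prove that $\pi$ is stationary, control the diagonal of the transition matrix, estimate one step, iterate, and solve the differential equation by a series. It is written out below for comparison.

The present proof makes one estimate, at one state and one time. It needs no preliminary stationarity result, no information about the diagonal, no iteration, and no solution formula. The only step added is the first derivative test. Unlike the original proof, it has no remainder term and never differentiates a maximum.

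The ingredients have earlier sources. The equation for the relative deviation and the use of the worst state are in [1]. The termwise estimate is the continuous time counterpart of Holden's, and extreme coordinates are a standard tool in consensus dynamics [4]. Maximizing over space and time with an exponential weight is the usual device of the parabolic maximum principle [9]. The contribution is the shorter proof which results from combining them. No result from these works is assumed.

## 2 Development of the theory

Let $\pi$ be a positive probability distribution on a finite set, and let $\gamma(\cdot|x)$ be a positive probability distribution for each state $x$. The chain moves from $x$ to $y\ne x$ with probability

$$P(y|x)=\gamma(y|x)\min\left(1,\frac{\gamma(x|y)\pi(y)}{\gamma(y|x)\pi(x)}\right)\tag{2}$$

and otherwise stays at $x$. Taking $\gamma(y|x)$ inside the minimum and $\pi(y)$ outside gives, for $y\neq x$,

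$$P(y|x)=\pi(y)\,m(x,y),\qquad m(x,y)\equiv\min\left(\frac{\gamma(y|x)}{\pi(y)},\frac{\gamma(x|y)}{\pi(x)}\right)=m(y,x).\tag{3}$$

### 2.1 Convergence in discrete time

This subsection records Doeblin's argument for Holden's bound. It covers the qualitative results of [1] and supplies the first four stages of the earlier route. It is not new, and the proof of the main theorem does not use it.

**Theorem 1:** The distribution $\pi$ is stationary for $P$. Let $c=\min_{x,y}\gamma(y|x)/\pi(y)$, so that $0<c\le1$. If a distribution $p$ obeys $|p-\pi|\le M\pi$ at every state, then its image after $n$ steps obeys

$$|P^np-\pi|\le(1-c)^nM\pi.\tag{4}$$

**Proof:** By Equation 3, $P(y|x)\pi(x)=P(x|y)\pi(y)$, and summing over $x$ gives $P\pi=\pi$. Equation 3 also gives $P(y|x)\ge c\pi(y)$ for $y\ne x$. The same bound holds on the diagonal, because

$$P(x|x)\ge1-\sum_{y\ne x}\gamma(y|x)=\gamma(x|x).$$

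The two vectors $M\pi\pm(p-\pi)$ are nonnegative and each has sum $M$. Applying $P$ to them therefore gives $M\pi\pm(Pp-\pi)\ge cM\pi$. This is Equation 4 for $n=1$, and the general case follows by induction. □

Theorems 1 and 2 of [1] are contained in this statement. Its Theorem 3 follows as well. If $\pi(x)\propto e^{-U(x)/T}$, then $\pi(x)\le e^{-(U(x)-\min U)/T}$, so letting first $n\to\infty$ and then $T\to0$ puts all the probability on the global minima of $U$.

### 2.2 Convergence in continuous time

As in [1], let an arbitrary initial distribution evolve by

$$\frac{dp(x,t)}{dt}=\sum_y\big(P(x|y)p(y,t)-P(y|x)p(x,t)\big).\tag{5}$$

The term $y=x$ vanishes. The right side sums to zero over $x$, so the total probability remains 1. Define the relative deviation and its largest magnitude by

$$\epsilon(x,t)\equiv\frac{p(x,t)}{\pi(x)}-1,\qquad\overline\epsilon(t)\equiv\max_x|\epsilon(x,t)|.$$

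**Theorem 2:** If $\gamma(y|x)\ge c\,\pi(y)$ for all $x\ne y$, then

$$\overline\epsilon(t)\le e^{-ct}\,\overline\epsilon(0)\qquad\text{for all }t\ge0.\tag{6}$$

**Proof:** Substituting Equation 3 and $p=\pi(1+\epsilon)$ into Equation 5 and dividing by $-\pi(x)$ gives

$$-\frac{d\epsilon(x,t)}{dt}=\sum_y m(x,y)\,\pi(y)\big(\epsilon(x,t)-\epsilon(y,t)\big).\tag{7}$$

Since $p$ and $\pi$ both sum to 1, the same sum without the factors $m$ is

$$\epsilon(x,t)=\sum_y\pi(y)\big(\epsilon(x,t)-\epsilon(y,t)\big).\tag{8}$$

Fix $t$ and $\lambda<c$, and let $(x,s)$ maximize $e^{\lambda s}|\epsilon(x,s)|$ over all states and all $0\le s\le t$. If the maximum is zero there is nothing to prove. Otherwise assume $\epsilon(x,s)>0$, since both identities are unchanged when $\epsilon$ is replaced by $-\epsilon$. Every difference $\epsilon(x,s)-\epsilon(y,s)$ is then nonnegative, and $m(x,y)\ge c$ for $y\ne x$. Comparing the two sums term by term gives

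$$-\frac{d\epsilon(x,s)}{ds}\ge c\,\epsilon(x,s)>\lambda\,\epsilon(x,s).\tag{9}$$

Thus $e^{\lambda s}\epsilon(x,s)$ has negative derivative at its maximum on $[0,t]$, which forces $s=0$. Hence $e^{\lambda t}\,\overline\epsilon(t)\le\overline\epsilon(0)$. Now let $\lambda$ increase to $c$. □

Bilbro's theorem is the case $c=1-\overline\delta$, which Equation 1 supplies. For $t>0$ and any initial distribution other than $\pi$,

$$\overline\epsilon(t)\le e^{-(1-\overline\delta)t}\,\overline\epsilon(0)<e^{-(1-2\overline\delta)t}\,\overline\epsilon(0).\tag{10}$$

The proof applies on any time interval, so also $\overline\epsilon(t+h)\le e^{-(1-\overline\delta)h}\,\overline\epsilon(t)$ for $h\ge0$. This yields the differential form $d\overline\epsilon/dt\le-(1-2\overline\delta)\overline\epsilon$ of [1, Equation 27], with the upper right derivative used at corners.

For comparison, the earlier route would continue from Theorem 1 by solving Equation 5 as

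$$p(\cdot,t)=e^{-t}\sum_{n\ge0}\frac{t^n}{n!}P^np(\cdot,0),\tag{11}$$

applying Equation 4 to each term, and summing the series. The proof of Theorem 2 replaces both Theorem 1 and this calculation.

## 3 Dependence on the generator

### 3.1 The range of possible rates

At a worst state with nonzero deviation, the quotient of Equations 7 and 8 expresses the instantaneous decay rate as a weighted average of the numbers $m(x,y)$, $y\neq x$. An upper bound on the generator therefore limits the speed of convergence. Two-sided estimates for other classes of finite chains, in weighted $\ell_1$ norms, are given in [11].

**Theorem 3:** If $\gamma(y|x)\le C\pi(y)$ for all $x\ne y$, then $\overline\epsilon(t)\ge e^{-Ct}\,\overline\epsilon(0)$ for all $t\ge0$. In particular, if Equation 1 holds with $0<\overline\delta<1$, then every initial distribution obeys

$$e^{-(1+\overline\delta)t}\,\overline\epsilon(0)\le\overline\epsilon(t)\le e^{-(1-\overline\delta)t}\,\overline\epsilon(0).\tag{12}$$

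For each such $\overline\delta$, each bound is attained by a chain with two states.

**Proof:** Choose $(x,s)$ as in the proof of Theorem 2, now with $\lambda>C$, and again assume $\epsilon(x,s)>0$. The termwise comparison gives

$$-\frac{d\epsilon(x,s)}{ds}\le C\epsilon(x,s)<\lambda\,\epsilon(x,s).$$

The derivative of $e^{\lambda s}\epsilon(x,s)$ at its maximum is now positive, which forces $s=t$. Hence $\overline\epsilon(0)\le e^{\lambda t}\,\overline\epsilon(t)$, and letting $\lambda$ decrease to $C$ proves the first claim. Equation 12 follows from this and Theorem 2.

For equality, take $\pi=(1/2,1/2)$ and let $a$ be $1-\overline\delta$ or $1+\overline\delta$. Generate the other state with probability $a/2$ and the current state with probability $1-a/2$. Then Equation 1 holds and $m(x,y)=a$ for $x\ne y$. Equations 7 and 8 give $d\epsilon/dt=-a\epsilon$, so $\overline\epsilon(t)=e^{-at}\,\overline\epsilon(0)$. □

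### 3.2 More general generators

The proof of Theorem 2 never uses $\sum_y\gamma(y|x)=1$. It therefore holds for unnormalized generators if Equation 2 is read as a jump rate. It also uses the bound on $\gamma$ only at the instant of the maximum. It therefore holds unchanged when $\gamma$ is a prescribed continuous function of time, provided $\pi$ is fixed and the bound holds at all times. The diagonal estimate in Theorem 1 can fail in the first case, and Equation 11 is unavailable in the second, which confirms that neither is used implicitly.

## 4 Conclusion

Bilbro's accelerated convergence theorem has been reduced to a termwise comparison of Equations 7 and 8 at one point. For finite chains in continuous time, that comparison also gives the best upper and lower rates which Equation 1 can guarantee.

The simplification concerns the continuous time statement made in [1]. For the discrete chain, no improvement on Doeblin's argument is claimed.
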